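\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\PP}{{\mathbb P}}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\providecommand{\abs}[1]{\lvert #1 \rvert}
\providecommand{\norm}[1]{\lVert #1 \rVert}
\providecommand{\scapro}[2]{\langle #1,#2 \rangle}

\begin{document}

\title{On a short proof of the minimax lower bound\\ for nonparametric instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
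We give a short proof of the minimax lower bound of Chen and Rei\ss\ for
nonparametric indirect regression (NPIR) and nonparametric instrumental
variables (NPIV) regression. The mean of a bounded statistic is a
Lipschitz function of the parameter, so a truncated estimate of a small
coefficient cannot follow the sign of that coefficient. This proves the
bound for both models at once, without a likelihood ratio, a comparison
of divergences or a testing inequality. The constant is at least as
large as the original one, and the mildly and the severely ill-posed
rates both follow.
\end{abstract}

\noindent KEY WORDS: Instrumental variables; Indirect regression; Link
condition; Minimax lower bound; Truncation.

\section{Introduction}

How accurately a structure function can be recovered from instrumental
variables has been studied since Newey and Powell (2003) and Hall and
Horowitz (2005). The standard benchmark in mean integrated squared error
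is the lower bound of Chen and Rei\ss\ (2007, Theorem 3.5 and Corollary
3.6; all numbers refer to the arXiv version). It is the main theorem of
their paper, and it allows any degree of ill-posedness. Their proof has
three stages: (1) the NPIV model is reduced to the NPIR model by
simulating regressors; (2) the likelihood ratio of neighbouring vertices
of Assouad's cube is bounded below with positive probability; and (3) a
change of measure on that event bounds the risk.

Later work has kept much of this plan. The reduction reappears in Chen
and Christensen (2018), Meunier, Li, Christensen and Gretton (2024) and
Shen et al.\ (2025). Johannes and Schwarz (2010) extend the cube argument
to weighted norms. The shortest treatment that we know in this literature
replaces stages (2) and (3) by a passage from the Kullback--Leibler
divergence to the Hellinger affinity, and from the affinity to a
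two-point risk inequality; see Johannes (2016, proof of Theorem 3.2) for
a functional instrumental model.

Here we show that these intermediate steps can be left out. Give each
coefficient of the structure function a fixed size and a random sign,
and truncate its estimate at that size. If the coefficient were deleted
from the signal, the estimate would be uncorrelated with the sign. Since
the estimate is bounded, putting the coefficient back changes its mean
very little. The expected error is therefore at least half the size of
the coefficient. The only quantity that has to be computed is the second
moment of a sum of independent centred variables.

Section 2 recalls the models and the conditions. Section 3 states the
lower bound and the two steps that lead to it. Section 4 compares the
argument with the existing ones and records two by-products, and
Section 5 concludes. The Appendix contains complete proofs, which use no
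result from the papers cited. The upper bounds of Chen and Rei\ss\ are
separate results under additional assumptions, and we do not reprove
them.

The ingredients have a history outside econometrics. First, the random
signs are those of Assouad (1983), and the functions that we attach to
them are, up to scale, those of Chen and Rei\ss. Second, bounding a
minimax risk through the slope of the mean of an estimator goes back to
Hodges and Lehmann (1951); Derumigny and Schmidt-Hieber (2023) develop
related inequalities for changes of expectation. Third, the correlation
between an estimator and a random parameter is the central quantity in
the fingerprinting and score attack arguments for private estimation;
see Kamath, Mouzakis and Singhal (2022) and Cai, Wang and Zhang (2023).
Bounding a correlation by deleting one input is familiar from stability
arguments such as those of Bousquet and Elisseeff (2002). We claim only
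the short proof that results from combining these ideas.

\section{The models and the regularity conditions}

In the NPIV model one observes an i.i.d.\ sample
$\{(X_i,Y_i,W_i)\}_{i=1}^n$ with
\begin{equation}\label{npiv}
Y_i=h(X_i)+U_i,\qquad \E[U_i\,|\,W_i]=0 .
\end{equation}
Let $L^2_X$ and $L^2_W$ be the real $L^2$-spaces of the laws of $X$ and
$W$, with norms $\norm{\cdot}_X$ and $\norm{\cdot}_W$. The operator of
the model is $K:L^2_X\to L^2_W$, $(Kh)(w)=\E[h(X)\,|\,W=w]$. In the NPIR
model $K:L^2_X\to L^2_W$ is a known linear operator, and one observes
only $\{(Y_i,W_i)\}_{i=1}^n$, where
\begin{equation}\label{npir}
Y_i=(Kh)(W_i)+V_i,\qquad V_i\,|\,W_i\sim N(0,\sigma^2(W_i)),\qquad
\sigma(\cdot)\ge\sigma_0>0 .
\end{equation}

Smoothness is measured by a self-adjoint operator $B$ with
$Bu_k=\nu_ku_k$, where $\{u_k\}$ is an orthonormal basis of $L^2_X$ and
$0<\nu_k\uparrow\infty$. For $r,R>0$ put
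\[
H^r_R:=\Big\{h\in L^2_X:\ \sum_{k\ge1}\nu_k^{2r}\scapro{h}{u_k}_X^2\le R^2\Big\}.
\]
Every $h\in H^r_R$ satisfies
$\sum_{k>j}\scapro{h}{u_k}_X^2\le R^2\nu_{j+1}^{-2r}$ for all $j$, which
is the approximation condition of Chen and Rei\ss. A lower bound over
$H^r_R$ thus holds over their larger approximation class as well.

\begin{assumption}[link condition]\label{link}
For some $M>0$ and some continuous increasing
$\phi:(0,\infty)\to(0,\infty)$, every $h\in L^2_X$ satisfies
$\norm{Kh}_W\le M\norm{[\phi(B^{-2})]^{1/2}h}_X$.
\end{assumption}

We shall use this condition only at the basis functions, where it reads
\begin{equation}\label{diag}
\norm{Ku_k}_W\le M\phi_k^{1/2},\qquad \phi_k:=\phi(\nu_k^{-2}).
\end{equation}
General source conditions are included: take for $u_k$ and $\phi_k$ the
eigenfunctions and eigenvalues of $K^\ast K$, and $M=1$.

\section{The lower bound}

\subsection{One family of laws for both models}

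Fix the law of $(X,W)$, the operator $K$ and the function
$\sigma(\cdot)\ge\sigma_0$. Let $\PP_h$ be the law of the sample
$\{(X_i,Y_i,W_i)\}_{i=1}^n$ when
\begin{equation}\label{family}
Y_i=(Kh)(W_i)+\sigma(W_i)Z_i ,
\end{equation}
where the $Z_i$ are i.i.d.\ $N(0,1)$ and independent of all the pairs
$(X_j,W_j)$. Define
\[
\mathscr R_n:=\inf_{\hat h_n}\sup_{h\in H^r_R}\E_h[\norm{\hat h_n-h}_X^2],
\]
where $\hat h_n$ may use the whole sample and may depend on $K$,
$\sigma$ and the law of $(X,W)$.

An NPIR estimator is one that ignores the $X_i$, so the NPIR minimax risk
is at least $\mathscr R_n$. When $K$ is the conditional expectation
operator, $\PP_h$ satisfies \eqref{npiv} with $U_i:=Y_i-h(X_i)$. The NPIV
minimax risk is therefore also at least $\mathscr R_n$, provided that the
model admits Gaussian errors in the following sense.

\begin{assumption}[NPIV model only]\label{rich}
For some law of $(X,W)$ and some $\sigma(\cdot)\ge\sigma_0$, the model
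class contains the laws $\PP_h$, $h\in H^r_R$.
\end{assumption}

This is Assumption 3.1 of Chen and Rei\ss\ in the form in which they use
it. The $\PP_h$ are the laws of their Example 3.2, and the proof of their
Lemma 3.4 takes these laws to belong to the class.

\subsection{The bound}

The first step is the only place where the error distribution enters.

\begin{lemma}\label{lip}
If $T$ is a statistic with $\abs T\le b$, then for all $h,g\in L^2_X$
\[
\abs{\E_{h+g}[T]-\E_h[T]}\le b\,\sigma_0^{-1}\sqrt n\,\norm{Kg}_W .
\]
\end{lemma}

The second step applies this to the truncated coefficients of an
estimator. It says that coefficients below the noise level are lost, up
to a constant factor.

\begin{proposition}\label{box}
Let $0<\eta<1$, and let $\gamma_1,\dots,\gamma_m\ge0$ satisfy
\[
\sum_{k=1}^m\nu_k^{2r}\gamma_k^2\le R^2
\qquad\text{and}\qquad
\gamma_k\sqrt n\,\norm{Ku_k}_W\le\eta\,\sigma_0\quad(k=1,\dots,m).
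\]
Then $\mathscr R_n\ge(1-\eta)^2\sum_{k=1}^m\gamma_k^2$.
\end{proposition}

The theorem follows by choosing the $\gamma_k$. We write $a_n\asymp b_n$
if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{link} holds. For $n\ge1$ let $m\ge0$ be the
largest integer with
$\sigma_0^2n^{-1}\sum_{k=1}^m\nu_k^{2r}\phi_k^{-1}\le R^2$, and put
$\delta_n:=n^{-1}\sum_{k=1}^m\phi_k^{-1}$. Then
\begin{equation}\label{bound}
\mathscr R_n\ \ge\ \frac{\sigma_0^2}{4\max(1,2M)^2}\,\delta_n
\ \ge\ \frac{\sigma_0^2}{4\exp(4M)}\,\delta_n .
\end{equation}
If moreover $\nu_k\asymp k^\epsilon$, with $\epsilon>0$, the following
holds for every $a>0$.

(1) Mildly ill-posed case: for $\phi(t)=t^a$ we have
$m\asymp n^{1/(2r\epsilon+2a\epsilon+1)}$ and
$\delta_n\asymp n^{-2r/(2r+2a+\epsilon^{-1})}$.

(2) Severely ill-posed case: for $\phi(t)=\exp(-t^{-a/2})$ we have
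$\mathscr R_n\ge c\,(\log n)^{-2r/a}$ for some $c>0$ and all large $n$.

These bounds apply to the minimax risk of the NPIR model and, under
Assumption \ref{rich}, to that of the NPIV model.
\end{theorem}

The right-hand side of \eqref{bound} is the bound stated by Chen and
Rei\ss, with the same $m$ and $\delta_n$.

\begin{remark}
Chen and Rei\ss\ phrase case (2) as $\delta_n\asymp(\log n)^{-2r/a}$. This
has to be read as the bound on the risk given above, because the explicit
sum $\delta_n$ can be of smaller order. Take $\nu_k=k$ and $a=2$, so that
$\delta_n\asymp e^{m^2}/n$. At the last $n$ before $m$ increases we have
$n\asymp m^{2r}e^{(m+1)^2}$. Along these $n$,
$\delta_n\asymp m^{-2r}e^{-2m}=o((\log n)^{-r})$, and a smaller $m$ only
decreases the sum. We therefore derive (2) directly from Proposition
\ref{box}, with a single coefficient.
\end{remark}

\section{More on the method}

\subsection{Comparison with other proofs}

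The proofs based on Assouad's cube first measure the distance between two
neighbouring laws and then convert that distance into a risk bound. Chen
and Rei\ss\ compute the log-likelihood ratio, bound its quadratic part by
Markov's inequality and its linear part by conditional symmetry, and
change measure on the resulting event. The Hellinger argument computes
the Kullback--Leibler divergence, compares it with the Hellinger
distance, and proves an inequality between the affinity and two risks.
The textbook argument (Tsybakov (2009, Chapter 2)) passes from estimation
to testing, from testing to total variation, and from there to the
Kullback--Leibler divergence by Pinsker's inequality.

Our proof is closest to the last of these, since Lemma \ref{lip} is a
total variation bound in dual form. In that form it follows from one
differentiation, and it applies to the truncated estimator as it stands.
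No conversion is needed on either side. The random design and the
heteroskedasticity are absorbed in one second moment. The regressors
$X_i$ are simply conditioned on, so no comparison of experiments is
needed either.

One could also apply the van Trees inequality (Gill and Levit (1995)) to
each coefficient. This starts from the same second moment, and in
addition requires a smooth prior, its Fisher information and an
integration by parts. On the intervals of half-length
$\sigma_0(n\phi_k)^{-1/2}$ it yields the factor $1/(M^2+\pi^2)$, which
falls short of $e^{-4M}/4$ for small $M$. The augmented inequality of
Young (2026) introduces a further auxiliary function. Its scalar bound
corresponds to the factor $(1+M)^{-2}$, which is better than the one in
\eqref{bound}; we have not tried to optimize the constant.

\subsection{Bounds in probability and non-Gaussian errors}

Chen and Rei\ss\ (2007, Remark 3.7) indicate two extensions without
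proof. Both can be read off from our argument.

\begin{corollary}\label{ext}
Suppose that Assumption \ref{link} holds.

(1) Every estimator $\hat h_n$ satisfies
\[
\sup_{h\in H^r_R}\PP_h\Big(\norm{\hat h_n-h}_X^2\ge
\frac{\sigma_0^2}{4\exp(4M)}\,\delta_n\Big)\ge\frac15 .
\]

(2) Replace $\sigma(W_i)Z_i$ in \eqref{family} by a centred error $V_i$
whose density $f(\cdot\,|\,W_i)$ given $(X_i,W_i)$ is absolutely
continuous, with $\int f'(v|w)^2/f(v|w)\,dv\le\sigma_0^{-2}$ for all $w$.
Then Theorem \ref{main} and part (1) remain true with the same constants.
\end{corollary}

\section{Perspectives}

The proof of Proposition \ref{box} uses the model only through Lemma
\ref{lip}, and it bounds the error of each coefficient separately. It
therefore applies unchanged to weighted losses
$\sum_k\omega_k\scapro{\hat h_n-h}{u_k}_X^2$ with $\omega_k\ge0$, for
which it gives the bound $(1-\eta)^2\sum_k\omega_k\gamma_k^2$. To treat a
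nonlinear problem such as quantile instrumental regression in the same
way, one would need to establish the Lipschitz property along the
directions $u_k$ in a suitable submodel.

\bigskip
\begin{center}
{\Large\textbf{Appendix: Proofs}}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lip}]
Let $p_t$ be the Gaussian density of $(Y_i)_{i\le n}$ given
$(X_i,W_i)_{i\le n}$ under $\PP_{h+tg}$. Then $\partial_tp_t=S_tp_t$, where
\[
S_t=\sum_{i=1}^n(Kg)(W_i)\,\frac{Y_i-(K(h+tg))(W_i)}{\sigma^2(W_i)} .
\]
Under $\PP_{h+tg}$ the summands equal $(Kg)(W_i)Z_i/\sigma(W_i)$. They are
independent and centred, so
$\E_{h+tg}[S_t^2]\le n\sigma_0^{-2}\norm{Kg}_W^2$. By Fubini's theorem and
the Cauchy--Schwarz inequality,
\[
\abs{\E_{h+g}[T]-\E_h[T]}=\Big|\int_0^1\E_{h+tg}[TS_t]\,dt\Big|
\le b\,\sigma_0^{-1}\sqrt n\,\norm{Kg}_W .
\]
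\end{proof}

\begin{proof}[Proof of Proposition \ref{box}]
Draw independent fair signs $\theta_1,\dots,\theta_m$, put
$h:=\sum_{k=1}^m\theta_k\gamma_ku_k\in H^r_R$, and draw the sample from
$\PP_h$. Write $\E$ for the expectation over signs and sample. Given an
estimator $\hat h_n$, let $T_k$ be the point of $[-\gamma_k,\gamma_k]$
nearest to $\scapro{\hat h_n}{u_k}_X$. Then
\begin{equation}\label{trunc}
\abs{\scapro{\hat h_n-h}{u_k}_X}\ge\abs{T_k-\theta_k\gamma_k}
=\gamma_k-\theta_kT_k .
\end{equation}
The function $h_{-k}:=h-\theta_k\gamma_ku_k$ is independent of
$\theta_k$, so $\theta_k\E_{h_{-k}}[T_k]$ has mean zero. Hence Lemma
\ref{lip}, with $b=\gamma_k$ and $g=\theta_k\gamma_ku_k$, gives
\begin{equation}\label{corr}
\E[\theta_kT_k]=\E\big[\theta_k\big(\E_h[T_k]-\E_{h_{-k}}[T_k]\big)\big]
\le\eta\gamma_k .
\end{equation}
Thus $\E\abs{\scapro{\hat h_n-h}{u_k}_X}\ge(1-\eta)\gamma_k$, and by the
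inequalities of Bessel and Jensen
\[
\E[\norm{\hat h_n-h}_X^2]\ge\sum_{k=1}^m
\big(\E\abs{\scapro{\hat h_n-h}{u_k}_X}\big)^2
\ge(1-\eta)^2\sum_{k=1}^m\gamma_k^2 .
\]
The maximal risk over $H^r_R$ is at least this average risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $L:=\max(1,2M)\le e^{2M}$ and $\gamma_k:=L^{-1}\sigma_0(n\phi_k)^{-1/2}$
for $k\le m$. By the definition of $m$ and by \eqref{diag}, Proposition
\ref{box} applies with $\eta=\frac12$. It gives
$\mathscr R_n\ge\sigma_0^2\delta_n/(4L^2)$, which is \eqref{bound}.

(1) Here $\phi_k^{-1}=\nu_k^{2a}$, so
$\sum_{k\le j}\nu_k^{2r}\phi_k^{-1}\asymp j^{2r\epsilon+2a\epsilon+1}$.
Maximality of $m$ gives $m^{2r\epsilon+2a\epsilon+1}\asymp n$, and then
$\delta_n\asymp n^{-1}m^{2a\epsilon+1}\asymp n^{-2r/(2r+2a+\epsilon^{-1})}$.

(2) Here $\phi_k=\exp(-\nu_k^a)$. Let $j$ be the first index with
$\nu_j^a\ge\log n$. Since $\nu_k\asymp k^\epsilon$, the ratios
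$\nu_k/\nu_{k-1}$ are bounded, so $\nu_j\asymp(\log n)^{1/a}$. By
\eqref{diag}, $\sqrt n\,\norm{Ku_j}_W\le M$. Proposition \ref{box}
therefore applies, with $\eta=\frac12$, to
$\gamma_1=\dots=\gamma_{j-1}=0$ and
$\gamma_j:=\min\{R\nu_j^{-r},\sigma_0/(2M)\}$. It gives
$\mathscr R_n\ge\gamma_j^2/4\asymp(\log n)^{-2r/a}$.

The last assertion was shown in Subsection 3.1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ext}]
(1) We may assume $m\ge1$. In the proof of Proposition \ref{box} take
$\gamma_k:=e^{-2M}\sigma_0(n\phi_k)^{-1/2}$ and
$\eta:=Me^{-2M}\le1/(2e)<1/5$. Put
\[
\Gamma^2:=\sum_{k=1}^m\gamma_k^2=e^{-4M}\sigma_0^2\delta_n,\qquad
D:=\Gamma^{-2}\sum_{k=1}^m\gamma_k(\gamma_k-\theta_kT_k)\in[0,2].
\]
By \eqref{corr}, $\frac45\le\E[D]\le\frac12+\frac32\PP(D\ge\frac12)$, so
$\PP(D\ge\frac12)\ge\frac15$. By \eqref{trunc} and the Cauchy--Schwarz
inequality, $\norm{\hat h_n-h}_X\ge\Gamma D$. Hence
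$\PP_h(\norm{\hat h_n-h}_X^2\ge\Gamma^2/4)\ge\frac15$ for at least one
choice of the signs.

(2) Only Lemma \ref{lip} has to be checked. Now $t\mapsto p_t$ is
absolutely continuous, and $f'=0$ almost everywhere on $\{f=0\}$. So
$\partial_tp_t=S_tp_t$ almost everywhere, where under $\PP_{h+tg}$
\[
S_t=-\sum_{i=1}^n(Kg)(W_i)\,(f'/f)(V_i\,|\,W_i).
\]
By the Cauchy--Schwarz inequality $\int\abs{f'(v|w)}\,dv\le\sigma_0^{-1}$,
and hence $\int f'(v|w)\,dv=0$. The summands are thus independent and
centred, each with second moment at most $\sigma_0^{-2}\norm{Kg}_W^2$. The
rest of the proof is unchanged.
\end{proof}

\end{document}
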